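\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\mb}{\mathbf}
\newcommand{\ii}{{\rm i}}
\newcommand{\he}{\hat\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The smoothness threshold for sums of functions of residuals]{The smoothness threshold for sums of functions of residuals in fixed design regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Central limit theorem, residuals, homoscedasticity, design matrix, Diophantine approximation, projective plane}

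\begin{abstract}
For symmetric errors with a finite eighth moment, we find how smooth an even function $f$ must be for $\sum_i f(\he_i)$, a sum over least squares residuals, to obey a central limit theorem on the scale $\sqrt n$ for every fixed design. Outside a compact set $f$ is taken to be smooth, with a third derivative of at most linear growth. Under homoscedasticity the critical H\"older exponent is $\max\{1,2\rho/(\rho+2)\}$, where $\rho\in[0,\infty]$ is a Diophantine exponent of the error law. For lattice errors it equals $2$. If the error variances are only bounded above, it is $(2\rho+2)/(\rho+2)$. Below these exponents we construct non-normal limits, whose fluctuations have the largest possible polynomial order. The critical exponent itself is not decided.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{A brief review of sums of functions of residuals}

We work with the linear model
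\begin{equation}\label{model}
y_i=\mb x_i\beta+\varepsilon_i,\qquad \varepsilon_i=\sigma_i\xi_i,\qquad i=1,\dots,n,
\end{equation}
in which the rows $\mb x_i$ form a non-random $n\times p$ matrix $\mb X$ of rank $p<n$, and the $\xi_i$ are i.i.d.\ with mean zero and variance one. Several tests of the homoscedasticity hypothesis
\[
H_0:\ \sigma_1=\dots=\sigma_n
\]
are built from sums
\begin{equation}\label{Sf}
S_f=\sum_{i=1}^n f(\he_i),
\end{equation}
where $\he_1,\dots,\he_n$ are the least squares residuals and $f$ is even.

Li and Yao \cite{LY} studied two such tests for Gaussian random designs with $p$ proportional to $n$. One of them uses $f(x)=\log x^2$. The other uses the coefficient of variation statistic $\mb T=nS_{x^4}/S_{x^2}^2-1$. Bai, Pan and Yin \cite{BPY} (see also \cite{BPY2}) removed the assumption on the design for the second test. For symmetric errors with eight moments, they obtained joint asymptotic normality of its numerator and denominator for fixed designs, with or without homoscedasticity. Their argument expands moments over graphs, and thus relies on $f$ being a polynomial.

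Rough functions $f$ have been treated under other restrictions. Portnoy \cite{Po}, Mammen \cite{Ma} and Chen and Lockhart \cite{CL} studied the empirical process of residuals when $p$ grows more slowly than $n$ and the error law is smooth. The theorem of Breuer and Major \cite{BM} allows square integrable $f$, but concerns Gaussian sequences. Chatterjee \cite{Ch} gave normal approximations for general twice differentiable statistics, provided the inputs are smooth functions of Gaussian variables. These results do not say which $f$ can replace $x^4$ in the setting of \cite{BPY}, where the design is arbitrary and the errors may be discrete.

We answer this question on the H\"older scale, for the error laws allowed in \cite{BPY}, except at the critical exponent. The answer depends on the arithmetic of the error law. Under $H_0$, H\"older smoothness above $1$ is enough if the errors have a density. For the two-point errors simulated in \cite{BPY}, no smoothness below $2$ is enough, even if all leverages are equal. In that case a fixed Lipschitz function can have fluctuations of order $n^{3/4+o(1)}$ instead of $n^{1/2}$. Every threshold between $1$ and $2$ occurs for some four-point law. The exponent of the error law that decides the matter is known from the theory of Edgeworth expansions; see Angst and Poly \cite{AP} and Bobkov \cite{Bo}. We know of no earlier appearance of it in connection with residuals.

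Section 2 states the theorem, evaluates the thresholds for some error laws and describes the basic example. The proofs occupy Section 3.

\section{Main Theorem and Examples}

\subsection{The main theorem}

Put $\mb P=\mb I_n-\mb X(\mb X'\mb X)^{-1}\mb X'$ and $\mb D={\rm diag}(\sigma_1,\dots,\sigma_n)$, so that $\he=\mb P\mb D\xi$. Every orthogonal projection of rank $n-p$ arises in this way: take for the columns of $\mb X$ a basis of its kernel.

Throughout the paper, \emph{the law of $\xi_1$ is symmetric and does not depend on $n$, with $\E\xi_1^2=1$ and $\E\xi_1^8<\infty$}. Let $\phi(t)=\E\cos(t\xi_1)$ and
\begin{equation}\label{rho}
\rho=\inf\Big\{b>0:\ \liminf_{t\to\infty}t^b\big(1-|\phi(t)|\big)>0\Big\}\in[0,\infty],
\end{equation}
where $\inf\emptyset=\infty$. We consider two conditions on the variances.
\begin{itemize}
\item[(V1)] $\kappa\le\sigma_i\le1$ for all $i$, where $\kappa>0$ does not depend on $n$.
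\item[(V2)] $0<\sigma_i\le1$ for all $i$.
\end{itemize}
After a change of scale, (V1) includes $H_0$. The corresponding thresholds are
\begin{equation}\label{alphas}
\alpha_1=\max\Big\{1,\frac{2\rho}{\rho+2}\Big\},\qquad \alpha_2=\frac{2\rho+2}{\rho+2},
\end{equation}
both being equal to $2$ when $\rho=\infty$.

For $0<\alpha\le3$ let $m$ be the largest integer less than $\alpha$. We write $\mathcal C^\alpha$ for the space of functions whose derivatives of orders $0,\dots,m$ are bounded and whose $m$-th derivative is H\"older continuous of order $\alpha-m$. Thus $\alpha=1$ means Lipschitz. Let $\cF_\alpha$ consist of all sums $f=g+h$ of two even functions, where $h\in\mathcal C^\alpha$ has compact support and
\begin{equation}\label{smooth}
g\ \text{has three continuous derivatives},\qquad \sup_x\frac{|g'''(x)|}{1+|x|}<\infty.
\end{equation}
In particular, $x^2$ and $x^4$ belong to every $\cF_\alpha$.

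\begin{thm}\label{main}
Fix one of the conditions {\rm(V1)}, {\rm(V2)}, and let $\alpha_*$ be the corresponding threshold in \eqref{alphas}.

{\rm(i)} Let $\alpha_*<\alpha\le3$ and $f\in\cF_\alpha$. For every sequence of designs, and of variances satisfying the condition, we have $\Var(S_f)=O(n)$ and
\begin{equation}\label{clt}
\E\exp\Big(\ii t\,\frac{S_f-\E S_f}{\sqrt n}\Big)-\exp\Big(-\frac{t^2\Var(S_f)}{2n}\Big)\longrightarrow0,\qquad t\in\mathbb R.
\end{equation}
Hence $(S_f-\E S_f)/\sqrt{\Var(S_f)}\stackrel{d}{\to}N(0,1)$ whenever $\liminf\Var(S_f)/n>0$.

{\rm(ii)} Let $0<\alpha<\alpha_*$ and $y\in[0,1)$. There are an even $f\in\mathcal C^\alpha$ of compact support and, for infinitely many $n$, models \eqref{model} that satisfy the condition and have $p/n\to y$, such that
\begin{equation}\label{nonclt}
\frac{S_f-c_n}{s_n}\stackrel{d}{\longrightarrow}Z_*,\qquad s_n=n^{1-\alpha/(2\alpha_*)+o(1)},
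\end{equation}
for some constants $c_n$, $s_n$ and a bounded non-constant random variable $Z_*$. In the case {\rm(V1)} these models have $\sigma_1=\dots=\sigma_n=1$.

{\rm(iii)} Let $0<\alpha\le\alpha_*$, $f\in\cF_\alpha$ and $\delta>0$. Then $\Var(S_f)=O(n^{2-\alpha/\alpha_*+\delta})$, uniformly over all designs and all variances satisfying the condition.
\end{thm}

\begin{remark}
By the convergence of types theorem, no centering and scaling gives the sums in (ii) a non-degenerate normal limit. Also, \eqref{nonclt} forces $\liminf\Var(S_f)/s_n^2>0$. So the exponents in (ii) and (iii) are both best possible.
\end{remark}

\begin{remark}
Since $\cF_\alpha$ is a linear space, (i) gives a joint normal approximation for finitely many sums, such as $(S_f,S_{x^2},S_{x^4})$. The last two sums are the ones treated in \cite{BPY}. We use the form \eqref{clt} because variances may be of smaller order than $n$, a case that also has to be excluded in \cite[Theorem 2.1]{BPY}. For example, if $\xi_i=\pm1$, $\sigma_i=1$ and the model has only an intercept, then $\mb T=4\bar\xi^2/(1-\bar\xi^2)$, and $n\mb T\stackrel{d}{\to}4\chi^2_1$.
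\end{remark}

\begin{remark}
When $\alpha_1>1$, estimating the scale does not remove the counterexample under $H_0$. Indeed, $\hat\sigma^2=S_{x^2}/(n-p)=1+O_P(n^{-1/2})$. As the function in (ii) has compact support,
\[
\sum_i f(\he_i/\hat\sigma)-S_f=O_P\big(n^{1-\min(\alpha,1)/2}\big)=o_P(s_n).
\]
\end{remark}

\begin{remark}
We have $\alpha_2>\alpha_1$ exactly when $0<\rho<\infty$. For these laws, unbounded ratios of variances make the central limit theorem require more smoothness, while bounded ratios do not. The thresholds refer to the worst case over all designs and may be lower for restricted classes of designs. We do not decide whether (i) holds at $\alpha=\alpha_*$.
\end{remark}

\subsection{Some error distributions}

Table \ref{tab} lists the thresholds for four families of laws.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Law of $\xi_1$ & $\rho$ & $\alpha_1$ & $\alpha_2$\\
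\hline
lattice, for example $\pm1$ & $\infty$ & $2$ & $2$\\
\hline
$\pm a_1,\pm a_2$, with $a_2/a_1$ of irrationality exponent $\mu\ge2$ & $2\mu-2$ & $2-2/\mu$ & $2-1/\mu$\\
\hline
$\pm a_1,\dots,\pm a_d$, $d\ge2$, for almost all ratios $a_l/a_1$ & $2/(d-1)$ & $1$ & $1+1/d$\\
\hline
with a density & $0$ & $1$ & $1$\\
\hline
\end{tabular}
\medskip
\caption{Thresholds for some symmetric error laws}\label{tab}
\end{table}

The first and last rows follow at once from \eqref{rho}. For the other two, note that $\phi(2t)=2\E\cos^2(t\xi_1)-1\ge2\phi(t)^2-1$, whence
\begin{equation}\label{double}
\tfrac14\big(1-\phi(2t)\big)\le1-|\phi(t)|\le1-\phi(t).
\end{equation}
If the support is $\{\pm a_1,\dots,\pm a_d\}$, then $1-\phi(t)$ has the same order as $\sum_l{\rm dist}(ta_l/2\pi,\mathbb Z)^2$. Therefore $\rho$ is twice the exponent of simultaneous approximation of $(a_2/a_1,\dots,a_d/a_1)$; see \cite[Section 6]{Bo}. That exponent is $\mu-1$ when $d=2$. It is $1/(d-1)$ almost everywhere, by Dirichlet's theorem and the Borel--Cantelli lemma.

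\subsection{A design from a projective plane}\label{plane}

Let $r$ be a power of $2$, $q=r^2$ and $N=q^2+q+1$. Let $\mb M$ be the $N\times N$ incidence matrix of a projective plane of order $q$, and let $\mb J$ denote a matrix of ones. Each row and column of $\mb M$ contains $q+1$ ones, and $\mb M\mb M'=q\mb I+\mb J$. The number $c_r=1/(r^2+r+1)$ solves $1-2(q+1)c_r+Nc_r^2=0$. This gives the standard orthogonal matrix $\mb O=(\mb M-c_r\mb J)/r$ attached to the plane. Take
\begin{equation}\label{planeP}
\mb X=\begin{pmatrix}\mb I_N\\-\mb O'\end{pmatrix},\qquad\text{so that}\qquad
\mb P=\frac12\begin{pmatrix}\mb I_N&\mb O\\ \mb O'&\mb I_N\end{pmatrix}.
\end{equation}
Here $n=2N$, $p=N$, and every leverage equals $1/2$. Let all $\sigma_i=1$ and write $\eta_j=\xi_{N+j}$. Then
\begin{equation}\label{planeres}
2r\he_i=r\xi_i+(\mb M\eta)_i-c_r\sum_{j=1}^N\eta_j,\qquad i\le N.
\end{equation}

Suppose that $\xi_i=\pm1$. The first two terms in \eqref{planeres} are integers. The third does not depend on $i$ and is asymptotically $N(0,1)$. Hence the $N$ random variables $\cos(4\pi r\he_i)$, $i\le N$, are all equal, and their variance stays away from zero. The second half of the sample behaves in the same way, independently. Since $r$ has order $n^{1/4}$, the $1$-Lipschitz function $\cos(4\pi rx)/(4\pi r)$ yields a sum whose standard deviation has order $n^{3/4}$.

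In Section 3 we combine such functions into one that does not depend on $n$. Whenever $\alpha_1>1$, the proof shows that part (ii) for (V1) and $y=1/2$ holds with the designs \eqref{planeP} themselves.

\section{Proof of the Main Theorem}

We first prove \eqref{clt} for smooth functions, by reducing it to the graph argument of \cite{BPY}. We then bound the variance of a sum in which the function has all its frequencies of one order of magnitude. This is the main step. After that we construct designs that attain the bound, and finally we sum over frequencies.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\circ$ for the Hadamard product. Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, on the matrices or on the frequency $\omega$.

\subsection{The asymptotic normality for smooth functions}

A multigraph is two-edge connected if it is connected and remains so after any one edge is deleted. The following bound is from \cite[Section A.4.2]{BS}; see also \cite{MS}.

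\begin{lemma}\label{graph}
Attach an $n\times n$ matrix $\mb T^{(e)}$ to each edge $e=(e_-,e_+)$ of a two-edge connected multigraph whose edges are oriented arbitrarily. Then
\[
\Big|\sum_{\ell}\prod_e T^{(e)}_{\ell(e_-),\ell(e_+)}\Big|\le n\prod_e\|\mb T^{(e)}\|,
\]
where $\ell$ runs over all maps from the vertices to $\{1,\dots,n\}$.
\end{lemma}

We use the Efron--Stein inequality in the following form \cite[Theorem 3.1]{BLM}. If $F$ is a square integrable function of independent variables $\zeta_j$, and $F_j$ is its value when $\zeta_j$ is replaced by $0$, then
\begin{equation}\label{ES}
\Var(F)\le\sum_j\E(F-F_j)^2.
\end{equation}

\begin{lemma}\label{crude}
Let $\zeta_j$ be independent random vectors in $\mathbb R^d$, $d\le2$, with $\E|\zeta_j|^2\le C_0$. Let $\mb A=(a_{ij})$ be a real matrix with $\|\mb A\|\le1$, and put $e_i=\sum_ja_{ij}\zeta_j$. If the $g_i$ are twice continuously differentiable and $\E g_i(e_i)^2<\infty$, then
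\[
\Var\Big(\sum_ig_i(e_i)\Big)\le C\sum_i\Big(\E|\nabla g_i(e_i)|^2+\sup_{j,\ 0\le t\le1}\E\big[(1+|\zeta_j|^4)\|\nabla^2g_i(e_i-ta_{ij}\zeta_j)\|^2\big]\Big),
\]
where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Put $F=\sum_ig_i(e_i)$ and
\[
G_j=\sum_ia_{ij}\nabla g_i(e_i-a_{ij}\zeta_j),\qquad R_j=\int_0^1\sum_ia_{ij}^2\|\nabla^2g_i(e_i-ta_{ij}\zeta_j)\|\,dt.
\]
Taylor's formula gives
\[
|F-F_j|\le|\zeta_j||G_j|+|\zeta_j|^2R_j,\qquad |G_j|\le\Big|\sum_ia_{ij}\nabla g_i(e_i)\Big|+|\zeta_j|R_j.
\]
Since $G_j$ is independent of $\zeta_j$,
\[
\E(F-F_j)^2\le C\,\E\Big|\sum_ia_{ij}\nabla g_i(e_i)\Big|^2+C\,\E\big[(1+|\zeta_j|^4)R_j^2\big].
\]
Sum over $j$ and apply \eqref{ES}. For the first terms use $\|\mb A\|\le1$. For the second terms, $\sum_ia_{ij}^2\le1$ gives $R_j^2\le\int_0^1\sum_ia_{ij}^2\|\nabla^2g_i(e_i-ta_{ij}\zeta_j)\|^2dt$, and we finish with $\sum_ja_{ij}^2\le1$.
\end{proof}

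We shall repeatedly use the following fact.
\begin{itemize}
\item[($*$)] If $S_f$ is replaced by a variable $S$ with $\Var(S_f-S)\le\delta^2n$, then the left side of \eqref{clt} changes by at most $2|t|\delta$.
\end{itemize}
It holds because $x\mapsto e^{\ii tx}$ and $x\mapsto e^{-t^2x^2/2}$ are $|t|$-Lipschitz.

\begin{prop}\label{smoothclt}
Let $g$ be even and satisfy \eqref{smooth}. Under {\rm(V2)}, $\Var(S_g)\le Cn$, and \eqref{clt} holds for $f=g$.
\end{prop}

\begin{proof}
Let $\mb A=\mb P\mb D$, so that $\|\mb A\|\le1$. By the Marcinkiewicz--Zygmund inequality, if the $\zeta_j$ are independent and centered with bounded eighth moments, then the sums $\sum_jc_j\zeta_j$ with $\sum_jc_j^2\le1$ have bounded eighth moments. Since $|g'(x)|\le C(1+|x|)^3$ and $|g''(x)|\le C(1+|x|)^2$, Lemma \ref{crude} and the Cauchy--Schwarz inequality give $\Var(S_g)\le Cn$.

\emph{Truncation.} Put $\xi_j'=\xi_jI(|\xi_j|\le K)$ and $\delta^8=\E(\xi_1-\xi_1')^8$. Unless the errors are already bounded, $0<\delta\le1$ for large $K$. Apply Lemma \ref{crude} with
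\[
\zeta_j=\big(\xi'_j,(\xi_j-\xi'_j)/\delta\big),\qquad g_i(x_1,x_2)=g(x_1+\delta x_2)-g(x_1).
\]
By \eqref{smooth}, $|\nabla g_i(x)|\le C\delta(1+|x|)^3$ and $\|\nabla^2g_i(x)\|\le C\delta(1+|x|)^2$. So replacing $\xi$ by $\xi'$ changes $S_g$ by a term of variance at most $C\delta^2n$, with $C$ independent of $K$. As $\delta\to0$ when $K\to\infty$, by ($*$) we may assume that the errors are symmetric and bounded by a fixed $K$. Their variance plays no further role.

\emph{Reduction to polynomials.} Let $\lambda=1/(4K^2)$ and $\delta>0$. By the classical theorem on weighted polynomial approximation with a Gaussian weight (see \cite{Lu}), some polynomial differs from $g''(x)$ by at most $\delta e^{\lambda x^2/2}$ for all real $x$. Take its even part and integrate twice. Since $g'(0)=0$, we obtain an even polynomial $Q$ with
\[
|g''(x)-Q''(x)|\le\delta e^{\lambda x^2/2},\qquad |g'(x)-Q'(x)|\le\delta|x|e^{\lambda x^2/2}.
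\]
Hoeffding's inequality gives $P(|\sum_jc_j\xi_j|>x)\le2e^{-2\lambda x^2}$ when $\sum_jc_j^2\le1$. Thus Lemma \ref{crude} yields $\Var(S_g-S_Q)\le C_K\delta^2n$. By ($*$) it suffices to treat $Q$.

\emph{Polynomials.} For $m\ge2$, the $m$-th cumulant of $S_Q$ is a fixed linear combination of sums
\[
\sum_{i_1,\dots,i_m}{\rm cum}\big(\he_{i_1}^{\,2k_1},\dots,\he_{i_m}^{\,2k_m}\big),\qquad k_1,\dots,k_m\ge1.
\]
By the formula of Leonov and Shiryaev \cite{LS}, each summand is a sum, over the partitions of the $2k_1+\dots+2k_m$ factors that connect the $m$ groups, of the product of the joint cumulants of the blocks. A block $\he_{l_1},\dots,\he_{l_d}$ has cumulant $\kappa_d\sum_ja_{l_1j}\cdots a_{l_dj}$, where $\kappa_d$ is the $d$-th cumulant of the errors. This vanishes for odd $d$.

For a partition into even blocks, draw a vertex for each group, a vertex for each block, and an edge for each factor. The multigraph is connected and all its degrees are even. It is two-edge connected, because deleting a bridge would leave a component with exactly one vertex of odd degree. By Lemma \ref{graph}, the $m$-th cumulant of $S_Q/\sqrt n$ is $O(n^{1-m/2})$. The method of moments now gives \eqref{clt} along every subsequence on which $\Var(S_Q)/n$ converges, and hence along the whole sequence.
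\end{proof}

\subsection{The variance at a single frequency}

Let $\Gamma=\{s:1/2\le|s|\le2\}$. Given $\omega\ge1$, we call a real function $\Psi$ \emph{admissible} if
\begin{equation}\label{adm}
\Psi(x)=\int_\Gamma e^{\ii sx}\nu(s)\,ds,\qquad \sup|\Psi|\le1,\qquad\int_\Gamma|\nu(s)|\,ds\le\omega^4.
\end{equation}
Bernstein's inequality for band-limited functions gives $|\Psi'|\le2$ and $|\Psi''|\le4$. So Lemma \ref{crude} shows, under (V2), that
\begin{equation}\label{omega4}
\Var\Big(\sum_i\Psi(\omega\he_i)\Big)\le Cn\omega^4.
\end{equation}
We now improve the power of $\omega$ for errors that are far from being lattice. Fix $0<b<\infty$. For $t\in\mathbb R$ and $x\in\mathbb R^n$ put
\[
u(t)=\min\{t^2,|t|^{-b}\},\qquad U(x)=\sum_ju(x_j).
\]
Note that $0\le u\le1$ and $u(st)\ge u(s)u(t)$.

\begin{prop}\label{band}
Let $\zeta_1,\dots,\zeta_n$ be independent real variables with $\E\zeta_j^4\le C_0$ and $|\E e^{\ii t\zeta_j}|\le e^{-c_0u(t)}$ for all $t$. Let $\mb A$ be a real $n\times n$ matrix with $\|\mb A\|\le1$. Put
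\[
\gamma=\max\Big\{1,\frac{2b}{b+2}\Big\}\ \text{ if $\mb A$ is an orthogonal projection},\qquad\gamma=\frac{2b+2}{b+2}\ \text{ otherwise}.
\]
Then for $\omega\ge1$ and admissible $\Psi$,
\[
\Var\Big(\sum_i\Psi\big(\omega(\mb A\zeta)_i\big)\Big)\le Cn\omega^{2\gamma}(1+\log\omega)^4,
\]
where $C$ depends only on $b$, $c_0$ and $C_0$.
\end{prop}

\begin{proof}
We refer to the two values of $\gamma$ as the projection case and the general case. Put
\[
L=(1+\log\omega)^2,\qquad\Lambda=L\omega^{2\gamma}.
\]
Then $L\omega^2\le\Lambda\le L\omega^4$, and $e^{-cL}$ times any fixed power of $\omega$ is bounded. We have to prove the bound $Cn\Lambda L$.

Let $w_i$ be the $i$-th row of $\omega\mb A$, and let $\theta_i=\ip{w_i}{\zeta}$. Rows and columns of $\omega\mb A$ have length at most $\omega$, and
\begin{equation}\label{bessel}
\sum_k\ip{w_k}{x}^2\le\omega^2|x|^2,\qquad x\in\mathbb R^n.
\end{equation}
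Write $w_i=v_i+z_i$, where $v_i$ keeps the entries of modulus greater than $1$ and $z_i$ keeps the others. Then $U(w_i)=U(v_i)+|z_i|^2$. Put $\cI=\{i:U(v_i)\le L\}$ and divide the rows into three classes:
\[
\cI_0=\{i\in\cI:|z_i|^2\le L\},\qquad\cI_1=\{i\in\cI:|z_i|^2>L\},\qquad\cI_2=\{1,\dots,n\}\setminus\cI.
\]
It is enough to bound the variance of the sum over each class.

\medskip
\emph{Step 1: the large entries of the rows in $\cI$.}
Let $i\in\cI$ and let $j$ run over the support of $v_i$. Then $\sum_j|v_{ij}|^{-b}\le L$ and $\sum_jv_{ij}^2\le\omega^2$. By H\"older's inequality,
\begin{equation}\label{supp}
\#\{j:v_{ij}\ne0\}\le L^{2/(b+2)}\omega^{2b/(b+2)}\le L\omega^{2b/(b+2)}.
\end{equation}
Also $\sum_jv_{ij}^{-2}\le L$ if $b\le2$, while for $b>2$ H\"older's inequality gives
\[
\sum_jv_{ij}^{-2}\le L^{4/(b+2)}\omega^{2(b-2)/(b+2)}.
\]
In all cases $\sum_jv_{ij}^{-2}\le\Lambda/\omega^2$. Let $N_j=\#\{i\in\cI:v_{ij}\ne0\}$. The Cauchy--Schwarz inequality in column $j$ gives $N_j^2\le\omega^2\sum_{i\in\cI,\,v_{ij}\ne0}v_{ij}^{-2}$. Therefore
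\begin{equation}\label{Nj}
\sum_jN_j^2\le n\Lambda.
\end{equation}

In the general case the bound in \eqref{supp} equals $\Lambda/\omega^2$. Hence
\[
\sum_{i\in\cI}\ip{v_i}{x}^2\le\Lambda\omega^{-2}\sum_{i,j}v_{ij}^2x_j^2\le\Lambda|x|^2.
\]
Together with \eqref{bessel}, this gives
\begin{equation}\label{Znorm}
\sum_{i\in\cI}\ip{z_i}{x}^2\le4\Lambda|x|^2,\qquad x\in\mathbb R^n.
\end{equation}

In the projection case we use an identity in place of \eqref{Znorm}. We have $\ip{w_i}{w_k}=\omega w_{ik}$, and substituting $v_i=w_i-z_i$ gives
\begin{equation}\label{ident}
\ip{v_i}{v_k}-\omega v_{ik}=\ip{z_i}{z_k}+\omega z_{ik}-\ip{w_i}{z_k}-\ip{z_i}{w_k}.
\end{equation}
Let $\cE$ be the set of $(i,k)\in\cI^2$ such that $v_{ik}\ne0$ or the supports of $v_i$ and $v_k$ meet. Both sides of \eqref{ident} vanish on $\cI^2\setminus\cE$. By \eqref{Nj},
\begin{equation}\label{Esize}
\#\cE\le\sum_j(N_j+N_j^2)\le2n\Lambda.
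\end{equation}

\medskip
\emph{Step 2: the class $\cI_0$.}
We claim that for all $\lambda_i\in[-1,1]$,
\begin{equation}\label{infty2}
\Big|\sum_{i\in\cI_0}\lambda_iz_i\Big|^2\le Cn\Lambda L.
\end{equation}
In the general case this follows from \eqref{Znorm} by duality. In the projection case let $x=\sum_{i\in\cI_0}\lambda_iv_i$. Multiply \eqref{ident} by $\lambda_i\lambda_k$ and sum over $\cI_0^2$. The left side gives $|x|^2-\omega\sum_{k\in\cI_0}\lambda_kx_k$. On the right side we may restrict the sum to pairs in $\cE$. The first term there is at most $L$ in modulus. Each of the other three has sum of squares over $\cI_0^2$ at most $\omega^2nL$, by the definition of $\cI_0$ and \eqref{bessel}. Consequently
\[
|x|^2\le\omega\sqrt n\,|x|+L\,\#\cE+3\omega\sqrt{nL\,\#\cE}\le\omega\sqrt n\,|x|+Cn\Lambda L.
\]
So $|x|^2\le Cn\Lambda L$. Since $|\sum_{i\in\cI_0}\lambda_iw_i|\le\omega\sqrt n$, the claim follows.

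Now apply \eqref{ES} to $F=\sum_{i\in\cI_0}\Psi(\theta_i)$. Put
\[
Q_j=\sum_{i\in\cI_0}z_{ij}^2,\qquad G_j=\sum_{i\in\cI_0}z_{ij}\Psi'(\theta_i-w_{ij}\zeta_j).
\]
We use $|\Psi|\le1$ for the rows with $v_{ij}\ne0$ and Taylor's formula for the others. This gives
\[
|F-F_j|\le2N_j+|\zeta_j||G_j|+2\zeta_j^2Q_j,\qquad|G_j|\le\Big|\sum_{i\in\cI_0}z_{ij}\Psi'(\theta_i)\Big|+4|\zeta_j|Q_j.
\]
Here $G_j$ is independent of $\zeta_j$. Also $Q_j\le\omega^2$ and $\sum_jQ_j\le nL$. By \eqref{Nj} and \eqref{infty2},
\[
\Var(F)\le C\sum_j(N_j^2+Q_j^2)+C\,\E\Big|\sum_{i\in\cI_0}\Psi'(\theta_i)z_i\Big|^2\le Cn\Lambda L.
\]

\medskip
\emph{Step 3: most pairs of rows in $\cI_1$ or in $\cI_2$ are separated.}
We show that all pairs $(i,k)\in\cI_1^2\cup\cI_2^2$, apart from at most $Cn\Lambda$ \emph{exceptional} ones, satisfy
\begin{equation}\label{sep}
U(sw_i-tw_k)\ge cL\qquad\text{for all }s,t\in\Gamma.
\end{equation}
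Let $\cJ_k=\{j:|w_{kj}|>1/8\}$. Every $j$ lies in at most $64\omega^2$ of these sets. Say that $k$ \emph{covers} a vector $x\ne0$ if $\sum_{j\in\cJ_k}u(x_j)\ge U(x)/4$. Summing over $k$ shows that at most $256\omega^2$ indices cover a given $x$.

A pair in $\cI_2^2$ is declared exceptional if $k$ covers $v_i$. Consider any other pair in $\cI_2^2$. If $v_{ij}\ne0$ and $j\notin\cJ_k$, then
\[
|v_{ij}|/4\le|sw_{ij}-tw_{kj}|\le3|v_{ij}|.
\]
These $j$ carry at least three quarters of $U(v_i)>L$, so \eqref{sep} holds.

A pair in $\cI_1^2$ is declared exceptional if $k$ covers $z_i$, or $i$ covers $z_k$, or
\begin{equation}\label{angle}
|\ip{z_i}{z_k}|>|z_i||z_k|/2.
\end{equation}
To count the pairs with \eqref{angle}, recall that $|z_i|,|z_k|\ge1$. In the general case, \eqref{Znorm} with $x=z_i$ leaves at most $16\Lambda$ values of $k$ for each $i$. In the projection case, \eqref{ident} shows that a pair outside $\cE$ with \eqref{angle} satisfies one of
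\[
\omega|z_{ik}|>|z_i|/6,\qquad|\ip{z_i}{w_k}|>|z_i|/6,\qquad|\ip{w_i}{z_k}|>|z_k|/6.
\]
Each of these holds for at most $36\omega^2n$ pairs: the first because $\sum_kz_{ik}^2=|z_i|^2$, the others by \eqref{bessel}. With \eqref{Esize}, the number of exceptional pairs is at most $Cn\Lambda$ in both cases.

Consider a non-exceptional pair in $\cI_1^2$, and let $\mathcal K=\{j:v_{ij}=v_{kj}=0\}$. The vector $z_i$ vanishes on the support of $v_i$, and the support of $v_k$ lies in $\cJ_k$. Thus $\mathcal K$ carries at least three quarters of $|z_i|^2$, and likewise of $|z_k|^2$. It also contains every $j$ with $z_{ij}z_{kj}\ne0$. Therefore
\begin{align*}
\sum_{j\in\mathcal K}(sw_{ij}-tw_{kj})^2&\ge\tfrac34\big(s^2|z_i|^2+t^2|z_k|^2\big)-|st||z_i||z_k|\\
&\ge\tfrac14\big(s^2|z_i|^2+t^2|z_k|^2\big)\ge L/8.
\end{align*}
On $\mathcal K$ we have $|sw_{ij}-tw_{kj}|\le4$, and $u(x)\ge cx^2$ for $|x|\le4$. This proves \eqref{sep}.

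\medskip
\emph{Step 4: the classes $\cI_1$ and $\cI_2$.}
There may be about $n^2$ separated pairs, so it is not enough that each has a small covariance. To sum the covariances, we factor $e^{\ii s\theta_i}$ into three independent parts.

Fix one of the two classes. Each of its rows has $U(w_i)>L$. Assign the columns independently and uniformly to three sets $\mathcal K_1,\mathcal K_2,\mathcal K_3$. Call a row \emph{good} if $\sum_{j\in\mathcal K_m}u(w_{ij})\ge L/6$ for $m=1,2,3$. Since $0\le u\le1$, the Chernoff bound shows that a row fails to be good with probability at most $3e^{-L/24}$. Fix an assignment for which at most $3ne^{-L/24}$ rows of the class fail. By Lemma \ref{crude}, the sum of $\Psi(\theta_i)$ over those rows has variance at most $Cn\omega^4e^{-L/24}\le Cn$. From now on $i$ and $k$ run over the good rows of the class.

Fix $s,t\in\Gamma$. Put $\theta_i^{(m)}=\sum_{j\in\mathcal K_m}w_{ij}\zeta_j$ and
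\[
\mu_i^{(m)}(s)=\E e^{\ii s\theta_i^{(m)}},\qquad
B^{(m)}_{ik}=\E e^{\ii s\theta_i^{(m)}-\ii t\theta_k^{(m)}}-\mu_i^{(m)}(s)\overline{\mu_k^{(m)}(t)}.
\]
Because the rows are good, $|\mu_i^{(m)}|\le e^{-cL}$ on $\Gamma$. Each $B^{(m)}_{ik}$ is a covariance of variables of modulus one, so $|B^{(m)}_{ik}|\le1$. Lemma \ref{crude}, applied to real and imaginary parts, bounds the variance of $\sum_i\lambda_ie^{\ii s\theta_i^{(m)}}$ by $C\omega^4\sum_i|\lambda_i|^2$ for complex $\lambda_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Bnorm}
\|\mb B^{(m)}\|\le C\omega^4,\qquad\text{and hence}\qquad\sum_{i,k}|B^{(m)}_{ik}|^2\le Cn\omega^8.
\end{equation}
By independence, the covariance of $e^{\ii s\theta_i}$ and $e^{\ii t\theta_k}$ is
\begin{align*}
K_{ik}(s,t)&=\prod_{m=1}^3\Big(B^{(m)}_{ik}+\mu_i^{(m)}(s)\overline{\mu_k^{(m)}(t)}\Big)-\prod_{m=1}^3\mu_i^{(m)}(s)\overline{\mu_k^{(m)}(t)}\\
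&=\Pi_{ik}+R_{ik},\qquad\text{where }\Pi_{ik}=B^{(1)}_{ik}B^{(2)}_{ik}B^{(3)}_{ik}.
\end{align*}

The matrix $\mb R$ is a sum of six terms. Each is one of the $\mb B^{(m)}$, or a Hadamard product of two of them, multiplied on both sides by diagonal matrices of norm at most $e^{-cL}$. The spectral norm is submultiplicative for $\circ$. So $|R_{ik}|\le6e^{-cL}$ and $\|\mb R\|\le C\omega^8e^{-cL}$. Write $\sum^*$ for summation over the non-exceptional pairs. Subtracting the exceptional pairs from the full sum, we obtain
\[
\Big|{\sum}^*R_{ik}\Big|\le n\|\mb R\|+Cn\Lambda e^{-cL}\le Cn\omega^8e^{-cL}.
\]

For a non-exceptional pair, \eqref{sep} gives $|\E e^{\ii s\theta_i-\ii t\theta_k}|\le e^{-cL}$. Thus $|K_{ik}|\le2e^{-cL}$, and so $|\Pi_{ik}|\le8e^{-cL}$. By H\"older's inequality and \eqref{Bnorm},
\[
{\sum}^*|\Pi_{ik}|\le2e^{-cL/3}\sum_{i,k}|\Pi_{ik}|^{2/3}\le2e^{-cL/3}\prod_{m=1}^3\Big(\sum_{i,k}|B^{(m)}_{ik}|^2\Big)^{1/3}\le Cn\omega^8e^{-cL/3}.
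\]
These bounds are uniform in $s,t\in\Gamma$, and the set of exceptional pairs does not depend on $s,t$. By \eqref{adm},
\begin{align*}
\Big|{\sum}^*\Cov\big(\Psi(\theta_i),\Psi(\theta_k)\big)\Big|&=\Big|\iint{\sum}^*K_{ik}(s,t)\,\nu(s)\overline{\nu(t)}\,ds\,dt\Big|\\
&\le Cn\omega^{16}e^{-cL}\le Cn.
\end{align*}
Each exceptional pair contributes a covariance of modulus at most $1$. Hence the sum over the class has variance at most $Cn\Lambda$. This completes the proof.
\end{proof}

\subsection{The extremal designs}

Fix an infinitely differentiable even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

\begin{prop}\label{designs}
Fix {\rm(V1)} or {\rm(V2)}, with threshold $\alpha_*$. There is a sequence of models satisfying this condition, with sample sizes $n_0\to\infty$, and a sequence of frequencies $\omega\to\infty$, such that
\begin{equation}\label{reson}
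\frac{\log n_0}{\log\omega}\to2\alpha_*,\qquad\frac1{n_0}\sum_{i=1}^{n_0}\chi(\he_i)\cos(\omega\he_i)\stackrel{d}{\longrightarrow}Z_*,
\end{equation}
where $Z_*$ is bounded and non-constant. In the case {\rm(V1)}, all $\sigma_i$ equal $1$.
\end{prop}

\begin{proof}
Let $Z$ denote a standard normal variable.

\emph{Case 1: $\alpha_*=1$.} Take $\mb P=\mb J/n_0$, $\sigma_i=1$ and $\omega=\sqrt{n_0}$. Every residual equals $\bar\xi$, so \eqref{reson} holds with $Z_*=\cos Z$.

\medskip
In the remaining cases $\rho>0$. By \eqref{rho} and \eqref{double}, $\liminf_{t\to\infty}t^b(1-\phi(t))=0$ for every $0<b<\rho$. A diagonal choice gives sequences $\tau\to\infty$ and $b\uparrow\rho$ with $\tau^b(1-\phi(\tau))\to0$. Let $q$ be the power of $4$ in $(\tau^b/4,\tau^b]$. Then
\begin{equation}\label{tauq}
\tau\to\infty,\qquad q\to\infty,\qquad\frac{\log q}{\log\tau}\to\rho,\qquad q\big(1-\phi(\tau)\big)\to0.
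\end{equation}
For integers $m_j$ we have $1-\cos(m_jx)\le m_j^2(1-\cos x)$, and therefore
\begin{equation}\label{nearlat}
\E\Big|\exp\Big(\ii\tau\sum_jm_j\xi_j\Big)-1\Big|^2=2\Big(1-\prod_j\phi(m_j\tau)\Big)\le2\big(1-\phi(\tau)\big)\sum_jm_j^2.
\end{equation}

\medskip
\emph{Case 2: {\rm(V1)} and $\rho>2$.} Take the design \eqref{planeP} with $r=\sqrt q$ and all $\sigma_i=1$. Put $n_0=2N$ and $\omega=2r\tau$. By \eqref{tauq}, $\log n_0/\log\omega\to4\rho/(\rho+2)=2\alpha_1$, the limit being $4$ if $\rho=\infty$. Let
\[
\Theta_1=\tau c_r\sum_{j>N}\xi_j,\qquad\Theta_2=\tau c_r\sum_{j\le N}\xi_j.
\]
The integer coefficients in \eqref{planeres} have sum of squares $2q+1$. By \eqref{nearlat} and \eqref{tauq}, $\E|\cos(\omega\he_i)-\cos\Theta_1|\to0$ uniformly in $i\le N$. The same holds for $i>N$ with $\Theta_2$.

All residuals have the same law, with variance $1/2$. By Chebyshev's inequality we may pass to a subsequence on which $\E\chi(\he_1)\to m_0\ge1/2$. By Lemma \ref{crude}, the average of $\chi(\he_i)$ over either half of the sample tends to $m_0$ in probability. So the average in \eqref{reson} is
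\[
\frac{m_0}2(\cos\Theta_1+\cos\Theta_2)+o_P(1).
\]
We have $Nc_r^2\to1$, and $\tau c_r\to0$ because $\rho>2$. Since $|\phi(t)|\le e^{-t^2/4}$ near zero, for each integer $l\ne0$ and for large $\tau$,
\[
|\E e^{\ii l\Theta_1}|=|\phi(l\tau c_r)|^N\le\exp(-l^2\tau^2Nc_r^2/4)\to0.
\]
Hence the independent variables $\Theta_1$ and $\Theta_2$ are asymptotically uniform modulo $2\pi$. This proves \eqref{reson}.

\medskip
\emph{Case 3: {\rm(V2)} and $\rho>0$.} Put $N=\lceil q^2\tau^2\rceil$ and $R=\lceil\log N\rceil$. We replace the projective plane by a random Cayley graph, as in \cite{AR}. Choose $q$ residues modulo $N$ independently and uniformly. They are distinct with probability at least $1-q^2/N\to1$. By Hoeffding's inequality, with probability at least $1-4N^{-3}$, the sum of every non-trivial character over them has modulus at most $4\sqrt{qR}$. These sums are eigenvalues of the associated circulant matrix. So there is a circulant $0$--$1$ matrix $\mb M$ with $q$ ones in each row and
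\[
\|\mb M-(q/N)\mb J\|\le4\sqrt{qR}.
\]

Stack $R$ copies of $(\mb M-(q/N)\mb J)/(8R\sqrt q)$ to form an $RN\times N$ matrix $\mb B$. Then $\|\mb B\|\le1/2$, and the rows of $\mb B$ have length at most $1/(8R)$. We may therefore write the singular value decomposition as
\[
\mb B=\mb V_1\,{\rm diag}(\cos\vartheta_l\sin\vartheta_l)\,\mb V_2',
\]
where $\mb V_1$ and $\mb V_2$ have $N$ orthonormal columns. The matrix
\[
\mb G=\begin{pmatrix}\mb V_1\,{\rm diag}(\cos\vartheta_l)\\ \mb V_2\,{\rm diag}(\sin\vartheta_l)\end{pmatrix}
\]
has orthonormal columns. Thus $\mb P=\mb G\mb G'$ is an orthogonal projection of order $n_0=(R+1)N$ whose upper right block is $\mb B$.

Let $\omega=8R\sqrt q\,\tau$. By \eqref{tauq}, $\log n_0/\log\omega\to2\alpha_2$. Take $\sigma_i=\omega^{-2}$ for $i\le RN$ and $\sigma_i=1$ otherwise, and write $\eta_j=\xi_{RN+j}$. For $i\le RN$, with $i'$ the corresponding row of $\mb M$,
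\[
\omega\he_i=\tau(\mb M\eta)_{i'}-\Theta+\Delta_i,\qquad\Theta=\frac{\tau q}N\sum_{j=1}^N\eta_j,\qquad\E\Delta_i^2\le\omega^{-2}.
\]
By \eqref{nearlat} and \eqref{tauq}, $\E|\cos(\omega\he_i)-\cos\Theta|\to0$ uniformly in these $i$. Moreover $\E\he_i^2\le(8R)^{-2}+\omega^{-4}$, so $\E|\chi(\he_i)-1|\to0$ uniformly in these $i$. The last $N$ observations change the average in \eqref{reson} by $O(1/R)$. Since $\tau q/\sqrt N\to1$, we have $\Theta\stackrel{d}{\to}Z$. Thus \eqref{reson} holds with $Z_*=\cos Z$.
\end{proof}

\subsection{The proof of the main theorem}

\emph{Parts {\rm(i)} and {\rm(iii)}.}
We first show that for every $\gamma>\alpha_*$, all $\omega\ge1$ and all admissible $\Psi$,
\begin{equation}\label{bandfinal}
\Var\Big(\sum_i\Psi(\omega\he_i)\Big)\le C\min\{n\omega^{2\gamma},n^2\}.
\end{equation}
The bound $n^2$ is trivial. If $\rho=\infty$, the other bound follows from \eqref{omega4}. If $\rho<\infty$, take $b>\rho$. Then $1-|\phi(t)|\ge cu(t)$ for all $t$. Near zero this follows from $\E\xi_1^2=1$, and near infinity from \eqref{rho}. In between it follows by compactness, since $|\phi(t_0)|=1$ for some $t_0\ne0$ would give $|\phi|=1$ at all multiples of $t_0$, and then $\rho=\infty$.

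Under (V2) apply Proposition \ref{band} to $\mb A=\mb P\mb D$ and $\zeta=\xi$. Under (V1) apply it to $\mb A=\mb P$ and $\zeta=\varepsilon$, which is allowed because $u(\sigma_jt)\ge\kappa^2u(t)$. Taking $b$ close to $\rho$ gives \eqref{bandfinal}.

Let $f=g+h\in\cF_\alpha$. We use the Littlewood--Paley decomposition of $h$. For $l\ge0$ let $h^{(l)}$ have Fourier transform $\hat h(s)\chi(2^{-l}s)$. It is an even Schwartz function, and $h^{(l)}\to h$ uniformly. For $l\ge1$ put $h_l=h^{(l)}-h^{(l-1)}$. The Fourier transform of $h_l$ is supported in $2^l\Gamma$ and has $L^1$ norm at most $C2^l$. Also, $h_l$ is the convolution of $h$ with a fixed Schwartz kernel rescaled to width $2^{-l}$, all of whose moments vanish. Taylor's formula therefore gives $\sup|h_l|\le C2^{-l\alpha}$. As $\alpha\le3$, we can write $h_l(x)=C2^{-l\alpha}\Psi_l(2^lx)$ with $\Psi_l$ admissible for $\omega=2^l$. By \eqref{bandfinal},
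\begin{equation}\label{tail}
\sqrt{\Var\big(S_f-S_{g+h^{(m)}}\big)}\le C\sum_{l>m}2^{-l\alpha}\min\{2^{l\gamma}\sqrt n,\,n\},\qquad m\ge0.
\end{equation}
Proposition \ref{smoothclt} applies to each of the functions $g+h^{(m)}$.

If $\alpha>\alpha_*$, choose $\gamma\in(\alpha_*,\alpha)$. The right side of \eqref{tail} is at most $C2^{-m(\alpha-\gamma)}\sqrt n$. Taking $m=0$ gives $\Var(S_f)=O(n)$. Letting first $n\to\infty$ and then $m\to\infty$, and using ($*$), gives \eqref{clt}. This proves (i).

If $\alpha\le\alpha_*$, take $m=0$ and split the sum in \eqref{tail} at $2^{l\gamma}=\sqrt n$. Both parts are at most $Cn^{1-\alpha/(2\gamma)}$. Choosing $\gamma$ close to $\alpha_*$ proves (iii).

\medskip
\emph{Part {\rm(ii)}.}
Take a model from Proposition \ref{designs}, with $n_0$ observations, $p_0$ covariates and projection $\mb P_0$. Enlarge it to $n=\lceil n_0\log n_0\rceil$ observations by setting
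\[
\mb P=\mb P_0\oplus\mb 0_k\oplus\mb I_{n-n_0-k},\qquad k=\max\{\lfloor yn\rfloor-p_0,0\},
\]
with $\sigma_i=1$ for the new observations. This is possible for large $n_0$, and $p/n=(p_0+k)/n\to y$. The first $n_0$ residuals are unchanged. Each new residual is either zero or its own error. (The enlargement only serves to adjust $p/n$. What follows also holds with $n=n_0$.)

Put $a=\omega^{-\alpha}/\log\omega$ and $s=an_0$. By \eqref{reson},
\[
s=n^{1-\alpha/(2\alpha_*)+o(1)},\qquad\text{so}\qquad s^2/n\to\infty.
\]
We construct $f$ as a lacunary series of Weierstrass type. We select a subsequence of the models, with parameters $n_m$ (increasing), $\omega_m$, $a_m$ and $s_m$, and set
\[
f_m(x)=a_m\chi(x)\cos(\omega_mx),\qquad f=\sum_{m\ge1}f_m.
\]
Suppose that the first $m-1$ models have been selected. By Proposition \ref{smoothclt} there is a constant $C_m$ such that $\Var(S_{f_1+\dots+f_{m-1}})\le C_mn$ in every model satisfying (V2). Select the $m$-th model so far along the sequence that
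\begin{equation}\label{select}
\log\omega_m\ge2^m,\qquad a_m\le2^{-m}/n_{m-1},\qquad C_mn_m\le s_m^2/m,
\end{equation}
the last two conditions being omitted for $m=1$. The $\mathcal C^\alpha$ norm of $f_m$ is at most $Ca_m\omega_m^\alpha\le C2^{-m}$. Hence $f\in\mathcal C^\alpha$, and $f$ is even and supported in $[-2,2]$.

Consider $S_f$ in the $m$-th model. By \eqref{select}, the functions $f_l$ with $l<m$ contribute a term of variance $o(s_m^2)$. Those with $l>m$ contribute at most $n_m\sum_{l>m}a_l\le1$ in modulus. The sum of $f_m$ over the new observations has independent bounded summands, so its variance is $O(n_m)=o(s_m^2)$. What remains is the sum of $f_m$ over the original observations. Divided by $s_m$, it is exactly the average in \eqref{reson}, and it converges in distribution to $Z_*$. Taking for $c_n$ the expectation of the other terms, we obtain \eqref{nonclt}. This proves (ii), and with it Theorem \ref{main}. \qed

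\end{document}
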